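\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{trace}

\title{Hessian Exploration Does Not Determine a Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian policy gradients explore with a covariance obtained by exponentiating the Hessian of the critic. With an on-policy critic this prescription is circular, because the covariance changes the values from which it is computed. We show that it fails to single out a policy, even for the linear quadratic regulator with an exact critic. On every controllable noiseless regulator whose optimal closed loop is stable and not nilpotent, and for all positive exploration constants, an infinite-dimensional family of stabilizing policies satisfies the prescription exactly. This follows from a \emph{free band theorem}: in a whole band of spatial frequencies, the critic can follow any sufficiently small prescribed sequence of functions. The theorem also implies that the learning update on one fixed regulator contains a copy of every invertible compact dynamical system. For a scalar family with process noise and a least-squares Hessian, we find a sharp threshold. Below it, the intended policy is uniformly well conditioned. Above it, sensitivity to Bellman errors is exponential in the settling time, and spurious periodic policies appear in the limit. Finally, we show that a von Neumann entropy bonus restores uniqueness while retaining the exponential rule.
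\end{abstract}

\section{Introduction}
An agent with continuous actions must decide how much noise to add to them. The curvature of the critic is an attractive guide: near a sharp maximum noise is expensive, while along a flat direction it is almost free. \emph{Gaussian policy gradients} (GPG), an instance of the expected policy gradients of Ciosek and Whiteson (2018, 2020), act on this idea. The policy mean climbs the critic, and the covariance is recomputed as $\Sigma^{1/2}=\sigma_0e^{cH}$, where $H$ is the action Hessian of the critic at the mean.

Ciosek and Whiteson give this method two readings. It is the off-policy \emph{deterministic policy gradient} (DPG) method of Silver et al.\ (2014) with a particular exploration noise. It is also an on-policy method for a stochastic policy. Given the critic, the two readings prescribe the same actor update.

However, on the second reading the critic must evaluate the exploration noise, and the noise is a function of the critic. The policy is then specified only through an equation. Does that equation determine it?

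The linear quadratic regulator (LQR) is the natural test, since it is the example used to justify the quadratic critics of GPG. It has an obvious solution, namely the optimal linear controller with constant noise. One might expect this solution to be unique for small $c$ or $\sigma_0$. In finite problems, on-policy methods do have unique fixed points when the policy depends weakly enough on the critic (Perkins and Precup, 2002).

We make three contributions. First, we show that this expectation is false for all $c,\sigma_0>0$, and for every analytic rule that explores less at sharper maxima (Section~\ref{sec-main}). The solutions form an infinite-dimensional family, the obvious one is unstable, and arbitrary dynamics occur next to it. No sampling, function approximation or off-policy learning is involved. Second, we determine when smoothing helps, by finding a sharp threshold for scalar problems with process noise and a fitted Hessian (Section~\ref{sec-fit}). Third, we identify the reward bonus under which the exponential rule comes from a contraction (Section~\ref{sec-bonus}). Section~\ref{sec-rel} compares these results with earlier work.

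\section{Background}
An LQR has states $s\in\R^n$, actions $a\in\R^d$, transitions $s'=As+Ba$ and a discount $\gamma\in(0,1)$. The reward is $r(a,s)=-s^\top R_ss-a^\top R_aa$, with $R_s\succeq0$ and $R_a\succ0$. The optimal value is $-s^\top Ps$, where $P\succeq0$ solves the discounted Riccati equation. We write
\[
K=\gamma(R_a+\gamma B^\top PB)^{-1}B^\top PA,\qquad \Lambda=A-BK,\qquad H_*=-2(R_a+\gamma B^\top PB)\prec0 .
\]
The Riccati equation is equivalent to the identity
\begin{equation}\label{eq-square}
r(a,s)-\gamma(As+Ba)^\top P(As+Ba)=-s^\top Ps+\tfrac12(a+Ks)^\top H_*(a+Ks).
\end{equation}

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable, and the spectral radius $\lambda$ of $\Lambda$ lies in $(0,1)$.
\end{assumption}
Since $A=(I+\gamma BR_a^{-1}B^\top P)\Lambda$, the condition $\lambda>0$ holds whenever $A$ is invertible. Some such condition is needed, because for $A=0$ all states pose the same choice of action.

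An \emph{exploration rule} is a function $f$ that is real analytic near the eigenvalues of $H_*$, with $f>0$ and $f'>0$ there. It acts on symmetric matrices through their eigenvalues and returns a covariance. The GPG rule is $f(H)=\sigma_0^2e^{2cH}$.\footnote{Ciosek and Whiteson also write $\sigma_0e^{cH}$ for the covariance itself. This only renames the constants.} The inverse rule $f(H)=-cH^{-1}$, used in trajectory optimization (Gu et al., 2016), is another example.

For a function $V$, let $Q_V(a,s)=r(a,s)+\gamma V(As+Ba)$. We study GPG with an expected sarsa critic (van Seijen et al., 2009), updating all states at once with exact expectations. This update preserves critics of the form $Q_V$, on which it reads
\begin{equation}\label{eq-gpg}
\begin{aligned}
\Sigma_t(s)&=f\big(\nabla_a^2Q_{V_t}(\mu_t(s),s)\big),\\
\mu_{t+1}(s)&=\mu_t(s)+\eta\,\nabla_aQ_{V_t}(\mu_t(s),s),\\
V_{t+1}(s)&=(1-\alpha)V_t(s)+\alpha\,\E_{a\sim\mathcal N(\mu_t(s),\Sigma_t(s))}\big[Q_{V_t}(a,s)\big].
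\end{aligned}
\end{equation}
We allow any step sizes $\alpha\in(0,1]$ and $\eta\in(0,2/\|H_*\|)$. The latter is the range in which gradient ascent on \eqref{eq-square} converges.

\section{Self-Consistent Policies}\label{sec-main}
We first define what it means for a policy to obey the exploration rule with respect to its own values.

\begin{definition}[Self-Consistent Policy]
A policy $\pi(\cdot\mid s)=\mathcal N(\mu(s),\Sigma(s))$ with true action-value function $Q^\pi$ is \emph{self-consistent} if, at every state, $\mu(s)$ is the unique maximizer of $Q^\pi(\cdot,s)$ and $\Sigma(s)=f(\nabla^2_aQ^\pi(\mu(s),s))$.
\end{definition}

By \eqref{eq-square}, the policy with mean $-Ks$ and covariance $\Sigma_*=f(H_*)$ is self-consistent. We call it the \emph{Riccati policy}. Its value is
\[
V_*(s)=-s^\top Ps+\frac{\tr(H_*\Sigma_*)}{2(1-\gamma)} .
\]
Assumption~\ref{ass} is in force throughout this section.

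\subsection{Reduction to One Mode}
Choose $\omega\neq0$ with $\omega^\top\Lambda=\zeta\omega^\top$ and $|\zeta|=\lambda$. If $\zeta$ is real, take $\omega$ real and set $E=\R$. Otherwise set $E=\mathbb C$, regarded as $\R^2$. Define
\[
\Pi s=\omega^\top s,\qquad Zy=\zeta y,\qquad b=\Pi B .
\]
Then $\Pi$ maps $\R^n$ onto $E$, we have $\Pi\Lambda=Z\Pi$, and $Z/\lambda$ is orthogonal. Also $b\ne0$, since otherwise $\omega$ would be a left eigenvector of $A$ annihilating $B$, contrary to controllability. When $E=\R^2$, the map $Z$ has no invariant line. Hence, in both cases,
\begin{equation}\label{eq-span}
\operatorname{range}(b)+\operatorname{range}(Zb)=E .
\end{equation}

For a function $h$ on $E$ and a field $e:E\to\R^d$, we write
\[
\partial h=b^\top\nabla h,\qquad \partial^2h=b^\top(\nabla^2h)\,b,\qquad h^e(y)=h(y+be(y)).
\]
We look for solutions of \eqref{eq-gpg} of the form
\begin{equation}\label{eq-ansatz}
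V_t(s)=V_*(s)+u_t(\Pi s),\qquad \mu_t(s)=-Ks+\nu_t(Z\Pi s).
\end{equation}
For $v\in\R^d$, identity \eqref{eq-square} gives
\begin{equation}\label{eq-q}
Q_{V_t}(-Ks+v,s)=V_*(s)-\tfrac12\tr(H_*\Sigma_*)+\tfrac12v^\top H_*v+\gamma u_t(Z\Pi s+bv).
\end{equation}
Let $\Sigma_u=f(H_*+\gamma\partial^2u)$ and, with $z$ standard normal in $\R^d$, let
\[
\Theta(u)(y)=\tfrac12\tr\big(H_*(\Sigma_u(y)-\Sigma_*)\big)+\gamma\,\E_z\big[u(y+b\Sigma_u(y)^{1/2}z)\big].
\]
Substituting \eqref{eq-q} into \eqref{eq-gpg} yields the exact reduced update
\begin{align}
\nu_{t+1}&=(I+\eta H_*)\nu_t+\eta\gamma\,(\partial u_t)^{\nu_t},\label{eq-actor}\\
u_{t+1}&=(1-\alpha)u_t+\alpha\big[\tfrac12\nu_t^\top H_*\nu_t+\Theta(u_t)^{\nu_t}\big]\circ Z.\label{eq-critic}
\end{align}
A \emph{run} is a solution of \eqref{eq-actor} and \eqref{eq-critic} for all $t\in\mathbb Z$. The zero run is the Riccati policy.

\subsection{Free Band Theorem}
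The mechanism is visible in the linear part of $\Theta$. In an eigenbasis of $H_*$, the derivative of $X\mapsto\tr(H_*f(H_*+X))$ at zero is $\tr(H_*f'(H_*)X)$. Setting $M=-\frac12H_*f'(H_*)\succ0$, the linear part is therefore
\[
(\cM u)(y)=\gamma\,\E_z\big[u(y+b\Sigma_*^{1/2}z)\big]-\gamma\tr\big(M\partial^2u(y)\big).
\]
This operator multiplies a wave of frequency $k\in E$ by
\[
m(k)=\gamma\exp\big(-\tfrac12k^\top b\Sigma_*b^\top k\big)+\gamma\,k^\top bMb^\top k>0 .
\]
The first term is the usual discounted average. The second is positive feedback. A bump in the critic sharpens the maximum, which reduces exploration and so raises the value of the preceding state. This feedback grows without bound with the frequency, however small $M$ is.

Composition with $Z$ then multiplies each frequency by $\lambda$ in modulus. For a scalar system, the function
\begin{equation}\label{eq-wave}
\sum_{j\in\mathbb Z}\beta_j\cos(\lambda^jky),\qquad \beta_0=1,\quad \beta_{j+1}=m(\lambda^jk)\beta_j,
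\end{equation}
is thus a fixed point of the linearized critic update for every $k\ne0$. Its coefficients decay like $\gamma^j$ as $j\to+\infty$, and faster than any exponential as $j\to-\infty$. It is therefore bounded and smooth. Each backup amplifies its fine structure by exactly enough to replace what discounting removes.

We now show that this freedom survives in the nonlinear update and extends across time. The \emph{spectrum} of a bounded function is the support of its distributional Fourier transform. The $C^p$ norm is the supremum of all derivatives up to order $p$. Constants hidden in $\lesssim$ may depend on the regulator, the rule, the step sizes, $p$ and the band.

\begin{theorem}[Free Band Theorem]\label{th-band}
Fix an integer $p\ge2$ and $0<k_1<k_2<k_1/\lambda$. Let $\cB$ be the space of bounded real functions on $E$ with spectrum in $\{k_1\le|k|\le k_2\}$. There exist $\epsilon>0$, $\theta\in(0,1)$ and a smooth band-pass filter $\Psi$, equal to the identity on $\cB$, with the following property. To every sequence $g=(g_t)_{t\in\mathbb Z}$ in $\cB$ with $\sup_t\|g_t\|_\infty\le\epsilon$ we can assign a run $(u_t,\nu_t)$ such that
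\[
\Psi u_t=g_t\qquad\text{for all }t\in\mathbb Z .
\]
The assignment sends zero to zero and commutes with shifts in time. For two sequences $g,g'$, it satisfies
\begin{equation}\label{eq-cont}
\|u_0-u_0'\|_{C^p}+\|\nu_0-\nu_0'\|_{C^p}\lesssim\sup_t\theta^{|t|}\|g_t-g'_t\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
The update loses two derivatives at each step. We therefore solve for low frequencies in the direction of the backup and for high frequencies in the reverse direction, in which derivatives are gained.

\emph{Step 1: norms.} For non-integer $\varrho>1$, let $|\cdot|_\varrho$ be the H\"older norm of order $\varrho$ on $E$. Define
\[
\tilde\partial=(Zb)^\top\nabla,\qquad \|h\|_\varrho=|h|_\varrho+|\tilde\partial h|_\varrho .
\]
The extra derivative is needed when the action moves the state in only one direction of $E$. Fix $\varrho=p+\frac12$, and fix $\theta<1$ larger than both $1-\alpha+\alpha\gamma$ and $\|I+\eta H_*\|$. For sequences we use a strong norm and a weak norm,
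\[
\|w\|=\sup_t\|w_t\|_\varrho,\qquad [w]=\sup_t\theta^{|t|}\|w_t\|_{\varrho-1}.
\]
Spatial operators act on sequences term by term. We also use the time filters
\begin{gather*}
(Dh)_t=\frac{h_{t+1}-(1-\alpha)h_t}{\alpha},\qquad
(D^{-1}h)_t=\alpha\sum_{j\ge0}(1-\alpha)^jh_{t-1-j},\\
(\cA h)_t=\eta\gamma\sum_{j\ge0}(I+\eta H_*)^jh_{t-1-j}.
\end{gather*}
A time shift has norm $1/\theta$ under the weight $\theta^{|t|}$. Hence all three filters are bounded with or without the weight, and in both cases
\begin{equation}\label{eq-dinv}
\gamma\|D^{-1}\|\le\frac{\gamma\alpha}{\theta-1+\alpha}<1 .
\end{equation}

\emph{Step 2: the linear problem.} Our unknown is $w=\cM u$. Define
\[
Uw=(D\cM^{-1}w)\circ Z^{-1},\qquad U^{-1}w=\cM D^{-1}(w\circ Z).
\]
We apply $U^{-1}$ only to sequences with bounded spectrum. The operators $U$ and $U^{-1}$ scale the moduli of frequencies by $1/\lambda$ and $\lambda$, respectively.

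Choose $k_2<k_3<k_4<k_1/\lambda$. Let $\chi$ be a smooth radial Fourier multiplier equal to $1$ for $|k|\le k_3$ and to $0$ for $|k|\ge k_4$. Let $\Psi$ be a smooth radial multiplier, equal to $1$ near $\{k_1\le|k|\le k_2\}$, with compact support in $\{\lambda k_4<|k|<k_3\}$. Set
\[
G=\sum_{j\ge1}U^{-j}\chi-\sum_{j\ge0}U^j(1-\chi),\qquad \mathcal Eg=\sum_{j\in\mathbb Z}U^j\cM g .
\]
By Lemma~\ref{lem-decay} in the Appendix, $G$ is bounded in both norms. The same lemma and Bernstein's inequality give $\|\mathcal Eg\|\lesssim\sup_t\|g_t\|_\infty$ and $[\mathcal Eg]\lesssim\sup_t\theta^{|t|}\|g_t\|_\infty$. Telescoping the sums and comparing spectra, we obtain
\begin{equation}\label{eq-lin}
(U-I)G=I,\qquad (U-I)\mathcal E=0,\qquad \Psi G=0,\qquad \Psi\mathcal Eg=\cM g .
\end{equation}

\emph{Step 3: eliminating the actor.} Let $\|w\|\le\delta$ with $\delta$ small, and put $u=\cM^{-1}w$. Lemma~\ref{lem-smooth} gives $\sup_t|\partial u_t|_{\varrho+1}\lesssim\delta$. Two applications of Lemma~\ref{lem-implicit} then give unique bounded sequences $\nu$ and $e$ with
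\[
\nu=\cA\big((\partial u)^\nu\big),\qquad e=-\nu^e .
\]
The first equation implies \eqref{eq-actor}. Let primes denote the objects built from another $w'$ in the same ball. The two lemmas also give
\begin{equation}\label{eq-e}
\sup_t\big(|\nu_t|_{\varrho+1}+|e_t|_{\varrho+1}\big)\lesssim\delta,\qquad
\sup_t\theta^{|t|}\big(|\nu_t-\nu'_t|_\varrho+|e_t-e'_t|_\varrho\big)\lesssim[w-w'].
\end{equation}

Equation \eqref{eq-critic} says that $Uw=\frac12\nu^\top H_*\nu+\Theta(u)^\nu$. Here the Hessian is evaluated at a point that moves with $\nu$, which would cost a further derivative. To avoid this, we evaluate the equation at $x=y+be_t(y)$. This substitution is a bijection of $E$, because $be_t$ is a contraction. It satisfies $\nu_t(x)=-e_t(y)$ and $x+b\nu_t(x)=y$. Thus \eqref{eq-critic} is equivalent to $(Uw)^e=\frac12e^\top H_*e+\Theta(u)$, that is, to
\begin{equation}\label{eq-n}
(U-I)w=N(w):=\big(Uw-(Uw)^e\big)+\tfrac12e^\top H_*e+\big(\Theta(u)-\cM u\big).
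\end{equation}

\emph{Step 4: the remainder is quadratic.} We claim that
\begin{equation}\label{eq-quad}
\|N(w)\|\lesssim\delta^2,\qquad [N(w)-N(w')]\lesssim\delta\,[w-w'].
\end{equation}

For the first term of $N$, put $h=Uw$ and $h'=Uw'$. Lemma~\ref{lem-smooth}, at orders $\varrho$ and $\varrho-1$, gives
\[
\|\partial h\|+\sup_t|h'_t|_{\varrho+1}\lesssim\delta,\qquad [\partial(h-h')]\lesssim[w-w'].
\]
Lemma~\ref{lem-move}(c) and \eqref{eq-e} yield $\|h^e-h\|\lesssim\delta^2$. For the difference, we write
\[
(h^e-h)-\big((h')^{e'}-h'\big)=\big((h-h')^e-(h-h')\big)+\big((h')^e-(h')^{e'}\big).
\]
Parts (c) and (d) of Lemma~\ref{lem-move}, at order $\varrho-1$, bound the weak norm of each summand by $O(\delta)[w-w']$.

The second term of $N$ satisfies both bounds by \eqref{eq-e} and the product inequality \eqref{eq-alg}.

The third term equals $F(\partial^2u)+\gamma\,\E_z[(h_z)^{e_z}-h_z]$, where
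\begin{gather*}
F(X)=\tfrac12\tr\big(H_*(f(H_*+\gamma X)-\Sigma_*)\big)+\gamma\tr(MX),\\
h_z=u(\cdot+b\Sigma_*^{1/2}z),\qquad e_z=(\Sigma_u^{1/2}-\Sigma_*^{1/2})z .
\end{gather*}
Both $F(X)$ and $f(H_*+\gamma X)^{1/2}$ are convergent power series in the entries of $X$ near zero, and $F$ has no constant or linear term. Lemma~\ref{lem-smooth} gives $\|\partial^2u\|\lesssim\delta$ and $[\partial^2(u-u')]\lesssim[w-w']$. Applying \eqref{eq-alg} term by term shows that $F(\partial^2u)$ obeys the bounds in \eqref{eq-quad}, and that
\[
\|e_z\|\lesssim\delta|z|,\qquad [e_z-e_z']\lesssim|z|\,[w-w'].
\]
Our norms are translation invariant, so Lemma~\ref{lem-smooth} gives $h_z,h_z'$ the same bounds as $h,h'$. The argument for the first term therefore applies to $(h_z)^{e_z}-h_z$, with constants polynomial in $|z|$. Taking the Gaussian expectation proves \eqref{eq-quad}.

\emph{Step 5: the fixed point.} The ball $\{\|w\|\le\delta\}$ is complete in the weak norm, because H\"older bounds pass to uniform limits. Take $\delta$ small and $\epsilon$ a small multiple of $\delta$. By \eqref{eq-quad}, the map
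\[
w\mapsto\mathcal Eg+GN(w)
\]
preserves the ball and contracts the weak norm by a factor of at most $\frac12$. By \eqref{eq-lin}, its unique fixed point solves \eqref{eq-n} and satisfies $\Psi u=\cM^{-1}\Psi w=g$.

Uniqueness shows that zero is sent to zero and that the construction commutes with time shifts. Finally, $[w-w']\le2[\mathcal E(g-g')]$. Together with Lemma~\ref{lem-smooth} and \eqref{eq-e}, this gives \eqref{eq-cont}.
\end{proof}

\subsection{Consequences for Policies and Learning}
Constant sequences $g$ answer the question posed in the introduction.

\begin{corollary}[Infinite-Dimensional Family of Policies]\label{cor-family}
A ball of the infinite-dimensional space $\cB$ maps continuously and injectively into the set of self-consistent policies, with the origin going to the Riccati policy. Under each of these policies, the second moments of the state remain bounded from every initial state.
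\end{corollary}
\begin{proof}
A constant sequence $g_t=g$ gives a constant run $(u,\nu)$, and hence a fixed point $(V,\mu,\Sigma)$ of \eqref{eq-gpg}. Let $\pi$ be its policy. Under $\pi$, the next state is $\Lambda s$ plus a term with uniformly bounded second moment. Since $\lambda<1$, the second moments of the state stay bounded.

We have $V(s)=\E_\pi[r(a,s)+\gamma V(s')]$, and $V$ grows at most quadratically. Iterating gives $V=V^\pi$, so $Q_V=Q^\pi$. For small $g$, equation \eqref{eq-q} shows that $Q^\pi(\cdot,s)$ is strictly concave. Its stationary point $\mu(s)$ is therefore its unique maximizer, and $\pi$ is self-consistent. The policy determines $V^\pi$, hence $u$, hence $g=\Psi u$. Continuity follows from \eqref{eq-cont}.
\end{proof}

These policies have different returns. Taking $\delta$ proportional to $\|g\|_\infty$ in Step 5 gives $u=\cM^{-1}\mathcal Eg+O(\|g\|_\infty^2)$. For $g(y)=\xi\cos(k\cdot y)$, the leading term is $\xi$ times a cosine series with positive coefficients, as in \eqref{eq-wave}. From the state $s=0$, some self-consistent policies therefore do better than the Riccati policy and others do worse.

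Reducing $\sigma_0$ does not shrink the family in relative terms. If $(\mu,\Sigma)$ is self-consistent for $f$, then $(\ell\mu(s/\ell),\ell^2\Sigma(s/\ell))$ is self-consistent for $\ell^2f$, because its action values are $\ell^2Q^\pi(a/\ell,s/\ell)$.

Time-varying sequences describe what learning can do.

\begin{corollary}[Instability and Universality]\label{cor-univ}
Fix $p\ge2$, and measure the distance between pairs $(V,\mu)$ in the $C^p$ norm.
\begin{enumerate}
\item The Riccati fixed point of \eqref{eq-gpg} is not Lyapunov stable.
\item Let $\varphi$ be a homeomorphism of a compact metric space $X$. Every neighborhood of the Riccati fixed point contains a compact invariant set on which \eqref{eq-gpg} is topologically conjugate to $\varphi$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, take $g_0\neq0$ and $g_t=0$ for $t\ne0$. By \eqref{eq-cont} and time shifting, the run has size $O(\theta^{|t|})$ at time $t$. Thus points arbitrarily close to the fixed point are carried to the same nonzero point $(u_0,\nu_0)$.

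For the second claim, choose a dense sequence $(x_i)$ in $X$ and frequencies $q_i$ in the band with distinct moduli. For $0<\epsilon'\le\epsilon$, set
\[
\iota(x)(y)=\epsilon'\sum_{i\ge1}2^{-i}\min\{1,\operatorname{dist}(x,x_i)\}\cos(q_i\cdot y).
\]
This is a continuous injection of $X$ into $\cB$. Let $\Phi(x)$ be the time-zero point of the run assigned to $g_t=\iota(\varphi^tx)$. The map $\Phi$ is continuous by \eqref{eq-cont}, and it is injective because $\Psi u_0=\iota(x)$. Since $X$ is compact, $\Phi$ is a homeomorphism onto its image. By time shifting, one update sends $\Phi(x)$ to $\Phi(\varphi x)$. The image lies within $O(\epsilon')$ of the fixed point.
\end{proof}

In particular, a single scalar regulator supports cycles of every period and invariant sets of infinite topological entropy, however small the step sizes are.

The two readings of GPG thus behave very differently once the critic is learned. With the DPG target $Q_V(\mu(s),s)$, a fixed point with a greedy mean satisfies $V=\max_aQ_V(a,\cdot)$. By contraction, $-s^\top Ps$ is the only solution within bounded distance of $-s^\top Ps$. Ciosek and Whiteson report that their implementation departs from deep DPG only in how it explores, so our results do not conflict with their experiments.

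\section{Fitted Hessians and Process Noise}\label{sec-fit}
Theorem~\ref{th-band} uses arbitrarily high frequencies. Process noise damps these frequencies. So does estimating the Hessian by fitting a quadratic to sampled action values, as practical GPG does. We now determine when this damping suffices in a scalar family.

\subsection{Self-Consistency with a Least-Squares Fit}
Let $s'=s+a+\tau\xi$, where $\xi$ is standard normal and $\tau\ge0$. Fix $H_*<0$. For $\lambda\in(0,1]$, set
\[
R_a=\frac{\lambda|H_*|}2,\qquad P=\frac{(1-\lambda)|H_*|}{2\gamma},\qquad R_s=(1-\gamma\lambda)P .
\]
Then \eqref{eq-square} holds with $K=1-\lambda$ and $\Lambda=\lambda$. The curvature stays fixed while the settling time $1/(1-\lambda)$ varies. At $\lambda=1$ the reward ignores the state, and the problem is a quadratic bandit with an irrelevant state variable attached.

We model the fit as least squares under the current policy, with unlimited samples. The first two $\mu$-derivatives of a Gaussian density are polynomials of degree at most two times that density. The residual of the fit is orthogonal to such polynomials. Hence the fitted gradient at the mean and the fitted Hessian are
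\begin{equation}\label{eq-fit}
\nabla_\mu\E_{\mathcal N(\mu,\Sigma)}[Q]\qquad\text{and}\qquad\nabla^2_\mu\E_{\mathcal N(\mu,\Sigma)}[Q].
\end{equation}
We now call a policy self-consistent if the fitted gradient of $Q^\pi$ vanishes and $\Sigma$ is $f$ of the fitted Hessian.

Write $V^\pi=V_*+u$ and $\mu(s)=-Ks+\nu(s)$, where $V_*$ now includes the constant cost of the process noise. To model a Bellman error, add a function $\varepsilon(s)$ to the reward. Let $W(x,\Sigma)=\E[u(x+\sqrt{\Sigma+\tau^2}\,\xi)]$. By \eqref{eq-square}, self-consistency becomes
\begin{equation}\label{eq-fitted}
H_*\nu+\gamma W_x=0,\qquad \Sigma=f(H_*+\gamma W_{xx}),\qquad u=\varepsilon+\tfrac12H_*(\nu^2+\Sigma-\Sigma_*)+\gamma W,
\end{equation}
with $W$ and its derivatives evaluated at $(\lambda s+\nu(s),\Sigma(s))$. Bounded solutions give true value functions, by iterating the Bellman equation as in Corollary~\ref{cor-family}.

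A nondegenerate Gaussian density depends smoothly in $L^1$ on its mean and variance. Hence \eqref{eq-fitted} is a smooth system on bounded continuous functions with the supremum norm. By the implicit function theorem, its first two equations determine $(\nu,\Sigma)$ near $(0,\Sigma_*)$ from a small $u$. The third then reads $u=\varepsilon+\mathcal T(u)$, with $\mathcal T$ smooth and $\mathcal T(0)=0$.

Let $L$ be the derivative of $\mathcal T$ at zero. If $I-L$ is invertible, then the Riccati policy is an isolated solution for $\varepsilon=0$, and a small error moves its value by $(I-L)^{-1}\varepsilon+O(\|\varepsilon\|_\infty^2)$. We define the \emph{sensitivity} as
\[
S(\lambda)=\|(I-L)^{-1}\|_{\infty\to\infty}.
\]
For a fixed covariance, it would equal $1/(1-\gamma)$.

\subsection{A Sharp Threshold}
The behavior of $L$ is governed by
\[
\kappa=\frac{|H_*|f'(H_*)}{\Sigma_*+\tau^2},\qquad \tilde m(k)=\gamma\Big(1+\frac{\kappa k^2}2\Big)e^{-k^2/2},
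\]
and by the peak gain
\[
\Gamma=\max_k\tilde m(k)=\begin{cases}\gamma,&\kappa\le1,\\ \gamma\kappa e^{1/\kappa-1},&\kappa>1.\end{cases}
\]

\begin{theorem}[Threshold for Fitted Hessians]\label{th-fit}\
\begin{enumerate}
\item If $\Gamma<1$, then $I-L$ is invertible for all $\lambda\in(0,1]$, and $\sup_\lambda S(\lambda)<\infty$.
\item If $\Gamma>1$, then $I-L$ is invertible for $\lambda<1$, but
\[
\lim_{\lambda\uparrow1}\,(1-\lambda)\log S(\lambda)=\int_0^\infty\max\{0,\log\tilde m(k)\}\,\frac{dk}k>0 .
\]
\item If $\Gamma>1$, $\lambda=1$ and $\varepsilon=0$, then a curve of self-consistent policies branches from the Riccati policy. Their variances are nonconstant periodic functions of the state.
\end{enumerate}
\end{theorem}
\begin{proof}
Linearizing \eqref{eq-fitted} gives $Lu=\gamma W+\frac\gamma2H_*f'(H_*)W_{xx}$, evaluated at $(\lambda s,\Sigma_*)$. We measure the state in units of $\sqrt{\Sigma_*+\tau^2}$. Then, for $j\ge1$,
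\[
(L^ju)(s)=(\phi_j*u)(\lambda^js),\qquad \hat\phi_j(k)=\prod_{i=0}^{j-1}\tilde m(\lambda^ik).
\]
Put $q_j=\sup_k\hat\phi_j(k)$ and $q_0=1$. We have $\hat\phi_j\le q_{j-1}\tilde m$. Since $|(\log\tilde m)'(k)|\le(1+\kappa)|k|$, we also have $|\hat\phi_j'(k)|\le j(1+\kappa)|k|\hat\phi_j(k)$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq-ln}
\|L^j\|\le\|\phi_j\|_{L^1}\lesssim\|\hat\phi_j\|_{L^2}+\|\hat\phi_j'\|_{L^2}\lesssim jq_{j-1},
\end{equation}
uniformly in $\lambda$. As $q_j\le\Gamma^j$, the Neumann series proves the first claim.

Now let $\Gamma>1$ and $\lambda<1$, and put $\Delta=\log(1/\lambda)$. For $\vartheta\in(\gamma,1]$, define
\[
\ell_\vartheta(y)=\max\{0,\log(\tilde m(e^y)/\vartheta)\},\qquad I_\vartheta=\int_\R\ell_\vartheta(y)\,dy .
\]
The function $\ell_\vartheta$ is unimodal and compactly supported. Comparing a Riemann sum with its integral gives, for every $y$,
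\begin{equation}\label{eq-riemann}
\Big|\sum_{i\in\mathbb Z}\ell_\vartheta(y-i\Delta)-\frac{I_\vartheta}\Delta\Big|\le2\max\ell_\vartheta .
\end{equation}
Hence $q_j\le\vartheta^j\exp(I_\vartheta/\Delta+2\max\ell_\vartheta)$. For $\vartheta<1$, inequality \eqref{eq-ln} shows that the Neumann series converges and that $\limsup_{\lambda\uparrow1}\Delta\log S\le I_\vartheta$. Letting $\vartheta\uparrow1$ gives the upper bound $I_1$.

For the lower bound, apply the Neumann series to $\cos(ks)$ and evaluate at $s=0$. All terms are positive, so $S\ge\hat\phi_j(k)$ for all $j$ and $k$. Let $k_-<k_+$ be the two positive roots of $\tilde m=1$. Take $k=k_+$, and let $j$ be the number of $i\ge0$ with $\lambda^ik_+\ge k_-$. Then \eqref{eq-riemann} gives $\log S\ge I_1/\Delta-2\max\ell_1$. Since $\Delta/(1-\lambda)\to1$, the second claim follows.

For the third claim we use the bifurcation theorem of Crandall and Rabinowitz (1971, Theorem 1.7). It concerns a $C^2$ map $\mathcal F(k,v)$ between Banach spaces with $\mathcal F(k,0)=0$. Suppose that $D_v\mathcal F(k_0,0)$ has a kernel spanned by $v_0$, and a range of codimension one that does not contain $D_kD_v\mathcal F(k_0,0)v_0$. Then $\mathcal F$ vanishes along a continuous curve $(k(x),xv_0+o(x))$ with $k(0)=k_0$.

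Let $\lambda=1$ and write $u(s)=v(ks)$, with $v$ even, continuous and $2\pi$-periodic. By symmetry and local uniqueness, $\nu$ is odd, $\Sigma$ is even, and both have the period of $u$. So $u-\mathcal T(u)=\mathcal F(k,v)(k\,\cdot)$ defines a map on such $v$. It is jointly smooth, because $k$ enters only through Gaussian densities and scalar factors.

The operator $D_v\mathcal F(k,0)$ is the identity minus a compact convolution, and it multiplies $\cos(j\,\cdot)$ by $1-\tilde m(jk)$. At $k=k_+$ this factor vanishes only for $j=1$, because $\tilde m(0)=\gamma$ and $\tilde m<1$ beyond $k_+$. The kernel is thus spanned by $\cos$. By the Fredholm alternative, the range consists of the functions whose first cosine coefficient vanishes. It does not contain $-\tilde m'(k_+)\cos$, since $\tilde m'(k_+)<0$. This gives the curve. Along it, the second equation of \eqref{eq-fitted} makes $\Sigma-\Sigma_*$ a nonzero multiple of $x\cos(k(x)s)$, up to $o(x)$.
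\end{proof}

The threshold separates the two rules we have considered. For the inverse rule, $\kappa=\Sigma_*/(\Sigma_*+\tau^2)\le1$, so the first case always applies. For the exponential rule, $\kappa=2c|H_*|\Sigma_*/(\Sigma_*+\tau^2)$, which can be large.

For example, take the bandit reward $-a^2$ and the constant $c=1$, both of which appear in Ciosek and Whiteson (2020), and let $\tau=0$. Then $\kappa=4$, and $\Gamma>1$ whenever $\gamma\ge0.53$.\footnote{If the covariance itself is $\sigma_0e^{cH}$, then $\kappa=2$ and $\gamma\ge0.83$ suffices.} Showing the agent the running sum of its actions is then enough to create self-consistent policies whose exploration depends on that sum.

\section{Restoring Uniqueness}\label{sec-bonus}
In both settings, the critic is charged for exploration but receives no credit for it. The covariance therefore does not optimize the quantity being backed up, and changing it has a first-order effect on the value. For the exponential rule, the missing credit is a von Neumann entropy of the covariance,
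\[
\Omega(\Sigma)=\frac1{4c}\tr\big(\Sigma-\Sigma\log(\Sigma/\sigma_0^2)\big).
\]

\begin{observation}[Exponential Rule from a Contraction]\label{obs-bonus}
On Borel functions $V$ at bounded distance from $-s^\top Ps$, define
\[
(\mathcal T_\Omega V)(s)=\sup_{\mu,\ \Sigma\succ0}\Big\{\E_{a\sim\mathcal N(\mu,\Sigma)}[Q_V(a,s)]+\Omega(\Sigma)\Big\}.
\]
Every maximizer has zero fitted gradient and satisfies $\Sigma=\sigma_0^2e^{2c\bar H}$, where $\bar H$ is the fitted Hessian. The map $\mathcal T_\Omega$ is a $\gamma$-contraction in the supremum norm. At its fixed point, the unique maximizer is the Riccati policy.
\end{observation}
\begin{proof}
The Gaussian density satisfies $\nabla_\Sigma=\frac12\nabla_\mu^2$, and $\nabla\Omega=-\frac1{4c}\log(\Sigma/\sigma_0^2)$. With \eqref{eq-fit}, the first-order conditions give the first claim.

The objective is continuous in $(\mu,\Sigma)$, so the supremum can be taken over a countable set and is Borel. Replacing $V$ by $V'$ changes the objective by at most $\gamma\|V-V'\|_\infty$, which gives the contraction. For $V=-s^\top Ps+v_0$ with $v_0$ constant, \eqref{eq-square} makes the objective strictly concave, with maximizer $(-Ks,\Sigma_*)$ and maximum $-s^\top Ps+\gamma v_0+\tr(\Sigma_*)/(4c)$. Choosing $v_0=\tr(\Sigma_*)/(4c(1-\gamma))$ gives the fixed point.
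\end{proof}

Additive Gaussian process noise changes only the constant $v_0$. The observation therefore also covers the problems of Section~\ref{sec-fit}, on both sides of the threshold.

\section{Related Work}\label{sec-rel}
We now place these results among earlier ones and credit the ideas behind the proofs.

\subsection{Expected Policy Gradients}
The exponential rule, its on-policy reading and its least-squares implementation are due to Ciosek and Whiteson (2018, 2020). Their derivation holds the critic fixed. Fellows et al.\ (2018) analyze the same integrals with Fourier transforms in the action, also for a given critic. To our knowledge, the feedback from the covariance to the Hessian has not been studied before.

\subsection{Sarsa and Value-Dependent Exploration}
The closest negative result is that of Asadi and Littman (2017). They construct a two-state problem in which Boltzmann exploration has multiple fixed points for a range of temperatures. On the positive side, fixed points exist in finite problems when the policy is continuous in the critic (de Farias and Van Roy, 2000). They are unique when this dependence is weak enough (Perkins and Precup, 2002), and Zhang et al.\ (2023) bound the fluctuations of linear sarsa when rewards are small. Shani et al.\ (2019) develop dynamic programming for Gaussian exploration with a fixed variance.

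Our non-uniqueness needs no specially constructed problem and has no regime of weak dependence. The reason is that a second derivative is unbounded in the supremum norm, whatever constant multiplies it.

\subsection{Multiple Solutions of the Bellman Equation}
You et al.\ (2025) show that the Bellman optimality equation of an LQR has many quadratic solutions, only one of which is stabilizing. Requiring stability removes their extra solutions but none of ours. Every policy in Corollary~\ref{cor-family} is stabilizing, its critic is its true value function, and that function differs from $V_*$ by a small bounded term.

\subsection{Linear Dynamics and Pattern Formation}
The linearized equation combines differentiation with a rescaling of the argument, as does the pantograph equation of Kato and McLeod (1971). In frequency space it is a weighted shift. Feldman (2001) showed that a weighted shift can contain every compact dynamical system, and the embedding in Corollary~\ref{cor-univ} follows that idea. The two-sided inverse $G$ is a Lyapunov--Perron construction of the kind used for shadowing by Bernardes et al.\ (2018). Those results concern bounded linear operators. Here the operator is unbounded, the nonlinear terms also lose derivatives, and the action may reach only part of the state space. The last part of Theorem~\ref{th-fit} is a finite-wavelength instability in the sense of Turing (1952).

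\subsection{Entropy-Based Methods}
Observation~\ref{obs-bonus} combines two known ideas. Regularized maximization yields a contraction (Asadi and Littman, 2017; Geist et al., 2019), and von Neumann entropy yields matrix exponentials (Tsuda et al., 2005). We add only that their combination recovers the GPG rule.

\section{Conclusions}
We asked whether setting the covariance from the Hessian of an on-policy critic determines a policy. With exact Hessians it does not, on any regulator satisfying Assumption~\ref{ass}. With fitted Hessians, conditioning in a scalar family is decided by an explicit threshold, which the exponential rule can cross and the inverse rule cannot. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\textbf{Critic target}&\textbf{Hessian}&\textbf{Outcome}\\ \hline
DPG&any&unique value function\\
on-policy&exact&infinite-dimensional family, universal dynamics\\
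on-policy&fitted, $\Gamma<1$&locally unique, bounded sensitivity\\
on-policy&fitted, $\Gamma>1$&exponential sensitivity, a continuum at $\lambda=1$\\
maximized with bonus $\Omega$&fitted&unique, contraction
\end{tabular}
\caption{Summary, among values at bounded distance from $-s^\top Ps$. The rows involving $\Gamma$ refer to the scalar family of Section~\ref{sec-fit}.}
\label{tab}
\end{table}

The constructions are local, and they use exact updates with unrestricted actors and critics. They do not establish how often random initialization leads to these behaviors, or how much return a distant self-consistent policy can lose.

\appendix
\section{Supporting Lemmas}
We use the notation of Section~\ref{sec-main}, except that $\varrho>1$ is now any non-integer.

\subsection{Linear Estimates}
The Leibniz rule gives
\begin{equation}\label{eq-alg}
|gh|_\varrho\lesssim|g|_\varrho|h|_\varrho,\qquad\|gh\|_\varrho\lesssim\|g\|_\varrho\|h\|_\varrho .
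\end{equation}
By \eqref{eq-span}, every partial derivative is a linear combination of components of $\partial$ and $\tilde\partial$. Hence
\begin{equation}\label{eq-compare}
\|h\|_\varrho\lesssim|h|_{\varrho+1}\lesssim\|h\|_\varrho+|\partial h|_\varrho .
\end{equation}

\begin{lemma}[Reverse Backups Gain a Derivative]\label{lem-smooth}
Let $u=\cM^{-1}w$, where $\cM^{-1}$ has multiplier $1/m$, and let $h=u\circ Z^{-1}$. Then
\[
|u|_{\varrho+1}+|\partial u|_{\varrho+1}+\|\partial^2u\|_\varrho+|h|_{\varrho+1}+\|\nabla h\|_\varrho\lesssim\|w\|_\varrho .
\]
\end{lemma}
\begin{proof}
We first show that $\cM^{-1}$, $\partial\cM^{-1}$ and $\partial^2\cM^{-1}$ are bounded for $|\cdot|_\varrho$. Their multipliers have the form $\psi(k)=q(b^\top k)/m(k)$, where $q$ is a polynomial of degree at most two.

If $b$ is onto, then $m$ is a positive definite quadratic form plus a Gaussian. Thus $|\nabla^j\psi(k)|\lesssim(1+|k|)^{-j}$ for each $j\ge0$. Multipliers with this property are bounded on H\"older spaces of non-integer order (Stein, 1993, Chapter VI, Section 5.3).

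If $b$ is not onto, its range is a line, and $\psi$ depends only on the component of $k$ along that line. As a function of this component, $\psi$ is a constant plus an $L^2$ function with an $L^2$ derivative. It is therefore the Fourier transform of a finite measure on the line. Convolution with this measure is bounded for $|\cdot|_\varrho$.

The three operators commute with $\tilde\partial$, so $\|u\|_\varrho+\|\partial u\|_\varrho+\|\partial^2u\|_\varrho\lesssim\|w\|_\varrho$. Applying \eqref{eq-compare} to $u$ and to $\partial u$ bounds $|u|_{\varrho+1}$ and $|\partial u|_{\varrho+1}$. Finally, $\tilde\partial h=(\partial u)\circ Z^{-1}$, so $|h|_{\varrho+1}+\|\nabla h\|_\varrho\lesssim|u|_{\varrho+1}+|\partial u|_{\varrho+1}$.
\end{proof}

We next use Bernstein's inequalities. If $h$ has spectrum in $\{|k|\le k_0\}$, then $\|\nabla h\|\lesssim k_0\|h\|$. If its spectrum lies in $\{|k|\ge k_0\}$, then $\|h\|\lesssim k_0^{-1}\|\nabla h\|$. The constants do not depend on $k_0$ (Bahouri et al., 2011, Lemma 2.1, summed over dyadic annuli for the second inequality). Both follow from convolution with integrable kernels, so they hold for the supremum norm and for $\|\cdot\|_\varrho$.

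\begin{lemma}[Decay in Both Directions]\label{lem-decay}
Fix $k_0>0$. Let $\|w\|_*$ denote either $\sup_t\|w_t\|_\varrho$ or $\sup_t\theta^{|t|}\|w_t\|_\varrho$.
\begin{enumerate}
\item If every $w_t$ has spectrum in $\{|k|\ge k_0\}$, then $\sum_{j\ge0}\|U^jw\|_*\lesssim\|w\|_*$.
\item If every $w_t$ has spectrum in $\{|k|\le k_0\}$, then $\sum_{j\ge1}\|U^{-j}w\|_*\lesssim\|w\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $U^jw$ has spectrum in $\{|k|\ge\lambda^{-j}k_0\}$. Bernstein's inequality, Lemma~\ref{lem-smooth} and the boundedness of $D$ give
\[
\|U^jw\|_*\lesssim\lambda^j\|\nabla U^jw\|_*\lesssim\lambda^j\|U^{j-1}w\|_*,
\]
with constants independent of $j$. The terms therefore decay faster than geometrically.

In the second case, $U^{-j}w$ has spectrum in $\{|k|\le\lambda^jk_0\}$. For a function $h$ with such a spectrum, the definition of $\cM$ and Bernstein's inequality give $\|\cM h\|_\infty\le\gamma(1+C\lambda^{2j})\|h\|_\infty$, with $C$ independent of $j$. With the supremum norm in space, $U^{-j}$ thus scales the norm of $w$ by at most
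\[
\big(\gamma\|D^{-1}\|\big)^j\prod_{i\ge1}(1+C\lambda^{2i}).
\]
This is summable by \eqref{eq-dinv}. On functions with spectrum in $\{|k|\le k_0\}$, the supremum norm is equivalent to $\|\cdot\|_\varrho$.
\end{proof}

\subsection{Estimates for a Moving Mean}
\begin{lemma}[Displacement]\label{lem-move}
The following inequalities hold. The constants are polynomial in $|e|_\varrho,|e'|_\varrho$ in (a) and (b), and polynomial in $\|e\|_\varrho,\|e'\|_\varrho$ in (c) and (d).
\begin{align*}
&\text{(a)}\quad|h^e|_\varrho\lesssim|h|_\varrho,&&\text{(b)}\quad|h^e-h^{e'}|_\varrho\lesssim|\partial h|_\varrho\,|e-e'|_\varrho,\\
&\text{(c)}\quad\|h^e-h\|_\varrho\lesssim\|\partial h\|_\varrho\,\|e\|_\varrho,&&\text{(d)}\quad\|h^e-h^{e'}\|_\varrho\lesssim|h|_{\varrho+2}\,\|e-e'\|_\varrho .
\end{align*}
\end{lemma}
\begin{proof}
Since $\varrho>1$, the map $y\mapsto y+be(y)$ is Lipschitz. Part (a) then follows from the chain rule and the Leibniz rule. For the other parts, we use the identities
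\[
h^e-h^{e'}=\int_0^1(e-e')\cdot(\partial h)^{e'+x(e-e')}\,dx,\qquad
\tilde\partial(h^e)=(\tilde\partial h)^e+(\tilde\partial e)\,(\partial h)^e .
\]
The first identity, (a) and \eqref{eq-alg} give (b). Applying (b) to $\tilde\partial h$ in the second identity gives
\[
|\tilde\partial(h^e-h)|_\varrho\lesssim|\tilde\partial\partial h|_\varrho|e|_\varrho+|\tilde\partial e|_\varrho|\partial h|_\varrho .
\]
Together with (b) for $h$, this proves (c). The second identity and (a) also show that $\|g^e\|_\varrho\lesssim|g|_{\varrho+1}$ for any $g$. Using this with $g=\partial h$ in the first identity proves (d).
\end{proof}

\begin{lemma}[Implicit Displacement]\label{lem-implicit}
Let $\mathcal J$ be $\cA$ or $-I$. Let $h$ be a sequence of $\R^d$-valued functions with $\sup_t|h_t|_{\varrho+1}\le\delta$. For small $\delta$, the equation $e=\mathcal J(h^e)$ has a unique bounded solution, and $\sup_t|e_t|_{\varrho+1}\lesssim\delta$. For two such sequences $h,h'$,
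\[
\sup_t\theta^{|t|}|e_t-e'_t|_\varrho\lesssim\sup_t\theta^{|t|}|h_t-h'_t|_\varrho .
\]
\end{lemma}
\begin{proof}
The map $e\mapsto\mathcal J(h^e)$ has Lipschitz constant $O(\delta)$ in the supremum norm over space and time, so it has a unique bounded fixed point. By Lemma~\ref{lem-move}(a) at order $\varrho+1$, it sends the set $\{\sup_t|e_t|_{\varrho+1}\le1\}$ into its subset of radius $O(\delta)$. This set is closed under uniform limits, so it contains the fixed point.

For the last claim, write
\[
e-e'=\mathcal J\big((h-h')^e+(h')^e-(h')^{e'}\big).
\]
By Lemma~\ref{lem-move}(a) and (b), the weighted norm of $e-e'$ is at most a constant times that of $h-h'$, plus $O(\delta)$ times itself. We absorb the second term on the left.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}\small
\item K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. \emph{ICML}, 2017.
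\item H. Bahouri, J.-Y. Chemin, and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\item N. C. Bernardes, P. R. Cirilo, U. B. Darji, A. Messaoudi, and E. R. Pujals. Expansivity and shadowing in linear dynamics. \emph{J. Math. Anal. Appl.}, 461, 2018.
\item K. Ciosek and S. Whiteson. Expected policy gradients. \emph{AAAI}, 2018.
\item K. Ciosek and S. Whiteson. Expected policy gradients for reinforcement learning. \emph{JMLR}, 21, 2020. arXiv:1801.03326.
\item M. G. Crandall and P. H. Rabinowitz. Bifurcation from simple eigenvalues. \emph{J. Funct. Anal.}, 8, 1971.
\item D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. \emph{J. Optim. Theory Appl.}, 105, 2000.
\item N. S. Feldman. Linear chaos? Online manuscript, 2001.
\item M. Fellows, K. Ciosek, and S. Whiteson. Fourier policy gradients. \emph{ICML}, 2018.
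\item M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\item S. Gu, T. Lillicrap, I. Sutskever, and S. Levine. Continuous deep Q-learning with model-based acceleration. \emph{ICML}, 2016.
\item T. Kato and J. B. McLeod. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. \emph{Bull. Amer. Math. Soc.}, 77, 1971.
\item T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. \emph{NIPS}, 2002.
\item L. Shani, Y. Efroni, and S. Mannor. Exploration conscious reinforcement learning revisited. \emph{ICML}, 2019.
\item D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. \emph{ICML}, 2014.
\item E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\item K. Tsuda, G. R\"atsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
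\item A. M. Turing. The chemical basis of morphogenesis. \emph{Phil. Trans. R. Soc. B}, 237, 1952.
\item H. van Seijen, H. van Hasselt, S. Whiteson, and M. Wiering. A theoretical and empirical analysis of expected sarsa. \emph{ADPRL}, 2009.
\item H. You, L. Molu, and I. Abraham. Is Bellman equation enough for learning control? arXiv:2503.02171, 2025.
\item S. Zhang, R. Tachet des Combes, and R. Laroche. On the convergence of SARSA with linear function approximation. \emph{ICML}, 2023.
\end{list}

\end{document}
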